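# Inference from Label Counts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a structured output is observed only through the counts of its labels, standard methods need time exponential in the number of labels to compute one gradient of the marginal likelihood. We give a randomized approximation algorithm whose running time is a fixed polynomial in the size of the model and the number of labels. It applies to every chain with bounded potentials, to pairwise models on arbitrary graphs up to a threshold beyond which the problem is NP-hard, and to bounded models satisfying coupling independence. The algorithm is sequential importance sampling, with one weight per label refitted at each step. Its analysis yields a formula for the probability of a count vector. On bounded-degree graphs, the formula has relative error $O(1/w)$ for a region of $w$ sites, even when all $w$ labels are different.

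## 1. Introduction

Consider a conditional random field (CRF) whose sites each take one of $K$ labels, and an annotator who reports only how often each label occurs in a region of $w$ sites. Such annotations are cheap, but learning from them by likelihood requires the posterior of the labels given the counts. The counts tie all sites of the region together, even when the model is a chain.

The standard methods fail when $K$ is large. Dynamic programming must remember the counts used so far, which can take $2^w$ states. Rejection sampling, even after reweighting the labels, can succeed with probability as small as about $e^{-w}$. This obstacle led Raghunathan, Frostig, Duchi and Liang (2016) to replace the marginal likelihood by linear moment equations, giving up edge potentials and some statistical efficiency. They also pointed out that the usual relaxations of the posterior (Graça et al., 2008; Liang et al., 2009) lack approximation guarantees.

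In this paper, we show that the posterior itself is tractable. Our algorithm labels the sites one at a time, and before each step it reweights the labels so that the expected counts equal the observed ones. We prove that its importance weights have bounded relative variance, independently of $K$ and $w$. A step with $m$ sites left incurs an error of order $1/m$, which is not summable. The key is that this error cancels on average against the change in a determinant, leaving an error of order $1/m^2$.

Section 3 states the algorithmic result. For pairwise models of maximum degree $\Delta$ with edge potentials in $[1-\delta,1+\delta]$, it holds when $(\Delta-1)\delta<1$, and this threshold is sharp. Section 4 gives the formula for the probability of the counts, and deduces a guarantee for the relaxation of Graça et al. Section 5 proves the cancellation on which both sections rest.

## 2. Setup

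**Notation.** Square brackets index the components of a labeling. For a nonnegative vector $z$, we write $|z|$ for the sum of its entries. The all-ones vector is $\mathbf 1$. Arithmetic operations have unit cost.

**Model.** We fix the input and parameters of the CRF. What remains is a graph on $L$ sites, of maximum degree at most $\Delta$ (where $\Delta\ge2$), and a distribution
$$p(y)\propto W(y),\qquad y\in[K]^L,$$
where $W$ is a product of positive clique potentials. Different cliques may have different potentials.

**Count annotations.** We are given a region $r\subseteq[L]$ of size $w\ge1$, a partition of $[K]$ into groups, and the counts
$$N[g]=\#\{j\in r: y[j]\in g\}.$$
The region annotations of Raghunathan et al. are the case where each counted tag is a group and the remaining tags form one more group. We wish to approximate $p(N)$ and to sample from $p(y\mid N)$.

**Pinnings and fields.** A *pinning* $\tau$ fixes the labels of some sites, and the other sites are *free*. Throughout, $m$ is the number of free sites in $r$. Let $G(\tau)$ be the total weight of the labelings that extend $\tau$ and have counts $N$. We call $\tau$ *feasible* if $G(\tau)>0$, which means that it exceeds no count.

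For nonzero $\lambda\in\mathbb R_{\ge0}^K$, define
$$F^\tau(\lambda)=\sum_{y\text{ extends }\tau}W(y)\prod_{\text{free }j\in r}\lambda[y[j]].$$
Let $p^{\tau,\lambda}$ be the distribution proportional to the summands. A *field* is such a $\lambda$ with $|\lambda|=1$.

The *fitted field* of a feasible $\tau$ is constant on each group, vanishes on groups whose count is used up, and makes the expected counts under $p^{\tau,\lambda}$ equal to $N$. It exists and is unique when $m\ge1$ (Section 4.1), and it is irrelevant when $m=0$.

**Our approach: refit and sample.** Start from the empty pinning. Visit the sites of $r$ and then the other sites. At site $j$:

1. Compute the fitted field $\lambda$ of the current pinning $\tau$.
2. Draw $y[j]$ from its marginal under $p^{\tau,\lambda}$, and pin it.

The probabilities used in step 2 may be off by a factor $e^{\pm1/L}$. A run returns $y$ and the importance weight $X=W(y)/q(y)$, where $q(y)$ is the product of the probabilities used. The output always has counts $N$. For every labeling $y'$ with these counts,
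$$\mathbb E\big[X\,\mathbb I[y=y']\big]=W(y'). \tag{1}$$

## 3. Inference under count annotations

### 3.1 Polynomial-time inference

We consider two classes of models.

**(P) Pairwise models.** Node potentials lie in $[1,\gamma]$, edge potentials lie in $[1-\delta,1+\delta]$, and $(\Delta-1)\delta\le1-\epsilon$ for some $\epsilon>0$.

**(C) Coupling-independent models.** Changing one label changes $W$ by a factor of at most $\Gamma$. For every field $\lambda$, and all pinnings $\tau,\tau'$ of the same sites that differ at one site, $p^{\tau,\lambda}$ and $p^{\tau',\lambda}$ have a coupling with expected Hamming distance at most $\kappa$.

Chains have $\Delta=2$. After rescaling the potentials by constants, (P) therefore contains every chain with bounded potentials, however strong the bound allows them to be.

**Theorem 1 (Inference).** *For a model in (P) or (C), any count annotation, and any $\eta\in(0,1)$, we can*

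- *estimate $G(\emptyset)$ and $p(N)$ within a factor $1\pm\eta$, with probability at least $3/4$, and*
- *sample from $p(y\mid N)$ within total variation $\eta$,*

*in time $C_0(LK/\eta)^{c_0}$. The exponent $c_0$ is absolute. The factor $C_0$ depends only on $(\gamma,\epsilon)$ for (P), and only on $(\Gamma,\Delta,\kappa)$ for (C). For chains, the time is at most*
$$\exp\big((2\gamma/\epsilon)^{c_0}\big)\,L^2K^2\log(2L)/\eta^2.$$

The gradient and Hessian of the marginal log-likelihood are differences of posterior and prior moments of the features. Theorem 1 thus computes them, and the E-step, to inverse polynomial accuracy when the features are polynomially bounded.

The analysis uses only three properties of the model.

**Definition 1.** For $\Theta\ge2$, a model is *$\Theta$-regular* if the following hold.

- **(R1)** Changing one label changes $W$ by a factor of at most $\Theta$.
- **(R2)** If $\tau,\tau'$ pin the same sites and differ at one, then at every field, all partial derivatives of $\log(F^\tau/F^{\tau'})$ of orders 1, 2 and 3 have absolute value at most $\Theta$.
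- **(R3)** For every pinning $\tau$, field $\lambda$ and function $t:[K]\to\mathbb R$,
$$\operatorname{Var}_{p^{\tau,\lambda}}\Big[\sum_{\text{free }j\in r}t(y[j])\Big]\ge\frac m\Theta\operatorname{Var}_\lambda[t].$$

**Proposition 1.** *Models in (P) are $\Theta$-regular with $\Theta$ polynomial in $\gamma/\epsilon$. Models in (C) are $\Theta$-regular with $\Theta$ depending only on $(\Gamma,\Delta,\kappa)$.*

The proof is in Appendix A.1. From now on, $O(\cdot)$ denotes a term of either sign and hides a fixed power of $\Theta$, and nothing else.

**Theorem 2 (Bounded variance).** *In a $\Theta$-regular model, $\mathbb E[X^2]\le e^{O(1)}(\mathbb EX)^2$.*

We prove Theorem 2 in Section 4.2.

*Proof of Theorem 1.* Appendix A.2 implements one run in polynomial time, and in time $O(L^2K^2\log 2L)$ for chains. It also estimates $\sum_yW(y)$. By (1), $\mathbb EX=G(\emptyset)$. Theorem 2 and Chebyshev's inequality show that averaging $e^{O(1)}/\eta^2$ runs gives the required estimates.

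To sample, make $n$ runs and choose one with probability proportional to its weight. Let $\bar X=X/\mathbb EX$. By Jensen's inequality over the other $n-1$ runs, the probability of returning $y'$ is at least
$$\mathbb E\Big[\frac{n\bar X\,\mathbb I[y=y']}{\bar X+n-1}\Big]\ge p(y'\mid N)-\frac1n\mathbb E\big[\bar X^2\,\mathbb I[y=y']\big].$$
The total variation error is therefore at most $\mathbb E[\bar X^2]/n$. ∎

### 3.2 Limits of tractability

The restrictions in (P) are needed, as is the exponential dependence on a power of $1/\epsilon$. In each case below, $r=[L]$.

**Proposition 2.**

1. *Fix $\Delta\ge3$ and $1/(\Delta-1)<\delta<1$. Unless NP = RP, there is no fully polynomial randomized approximation scheme (FPRAS) for $G(\emptyset)$, even with $K=2$ and $\gamma=1$.*
2. *Under the randomized exponential time hypothesis, no algorithm samples within total variation $1/4$ on chains with $\gamma=1$ in time $\exp((1/\epsilon)^{o(1)})\operatorname{poly}(L,K)$.*
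3. *Fix $\delta\in(0,1)$ and allow $\gamma$ to have polynomially many bits. Unless NP = RP, there is no FPRAS for $G(\emptyset)$ on chains.*

*Proof.* (1) Take labels $\pm1$ and edge potentials $1-\delta\,y[j]y[k]$. For this range of $\delta$, the partition function on graphs of maximum degree $\Delta$ has no FPRAS unless NP = RP (Sly and Sun, 2014; Galanis et al., 2016). It is the sum of $G(\emptyset)$ over $L+1$ count vectors.

(2) For some $\beta>0$, it is NP-hard to approximate the traveling salesman problem with distances 1 and 2 within a factor $1+\beta$ (Papadimitriou and Yannakakis, 1993; Arora et al., 1998). Use the $L$ cities as labels, each with count one. Give consecutive cities potential 1 if their distance is 1, and $\epsilon=L^{-4/\beta}$ otherwise.

The paths that exceed the shortest by $\beta L/2$ or more have total posterior probability at most $L!\,\epsilon^{\beta L/2}\le L^{-L}$. Closing a sampled path would give a $(1+\beta)$-approximate tour in time $\exp(L^{o(1)})$.

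(3) Take a MAX-CUT instance with $n$ vertices, none isolated. For each edge $\{u,v\}$, lay down $t\ge2$ pairs of consecutive sites, with one site of each pair owned by $u$ and the other by $v$. A vertex owning $k$ sites receives its own labels $1,\dots,k$, each with count one. Its $i$-th site has node potential $\gamma$ on its labels $i$ and $i+1 \pmod k$, and 1 on all other labels.

Each vertex has exactly two assignments using only the potentials $\gamma$, and each of its sites reveals which was chosen. Give a pair potential $1+\delta$ when the two choices differ, and let all other edge potentials be 1. With $\gamma=2^LL!$, the ratio $G(\emptyset)/\gamma^L$ is within 1 of $\sum_{S}(1+\delta)^{t\,\mathrm{cut}(S)}$. When $t$ is a large multiple of $n/\delta$, a factor-2 approximation determines the maximum cut. ∎

## 4. Asymptotic analysis

Let $\tilde p=p^{\emptyset,\lambda}$, where $\lambda$ is the fitted field of the empty pinning. This distribution minimizes $\mathrm{KL}(\cdot\,\|\,p)$ subject to matching the counts in expectation. It is the substitute for the posterior used in posterior regularization (Graça et al., 2008). Discard the groups with $N[g]=0$, and let $\Sigma$ be the covariance under $\tilde p$ of the remaining counts.

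**Theorem 3 (Probability of the counts).** *In a $\Theta$-regular model, for every count annotation,*
$$p(N)=e^{-\mathrm{KL}(\tilde p\|p)}\;\frac{w!}{w^w}\prod_g\frac{N[g]^{N[g]+1/2}}{N[g]!}\;\det\Big(\Sigma+\frac{NN^\top}{w}\Big)^{-1/2}\;e^{O(\min\{1,\Delta/w\})}.$$

When $K$ is fixed and all counts are large, Stirling's formula turns this into the classical saddlepoint approximation. Theorem 3 needs neither condition. The count vector may have dimension $w$, and its coordinates need not be close to Gaussian.

**Corollary 1 (Accuracy of posterior regularization).** *In a $\Theta$-regular model, for every site $j$ and label $a$,*
$$p(y[j]=a\mid N)=\tilde p(y[j]=a)\,e^{O(\Delta/w)}.$$
*On any $k$ sites, the marginals of $p(\cdot\mid N)$ and $\tilde p$ are within total variation $O((k^2+\Delta)/w)$.*

### 4.1 An approximate recursion

Fix a feasible $\tau$ with $m\ge1$, and let $n_g$ be the count that remains for group $g$. Create $n_g$ *tokens* for each group, so that there are $m$ in all. Let $\pi_c$ be the uniform distribution on the group of token $c$, and put
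$$F(z)=F^\tau\Big(\sum_cz_c\pi_c\Big),\qquad z\in\mathbb R^m_{\ge0}.$$
This is the partition function of a model in which each free site of $r$ chooses a token $c$ and a label $a$, with extra weight $z_c\pi_c(a)$. It is homogeneous of degree $m$, and all its coefficients are positive. The coefficient of $\prod_cz_c$ is
$$Z(F)=G(\tau)\prod_g n_g!/(\#g)^{n_g}.$$

The function $t\mapsto\log F(e^t)-\sum_ct_c$ is constant along $\mathbf 1$, and is strictly convex and coercive on $\mathbf 1^\perp$. Its minimizer on $\mathbf 1^\perp$ is unique, hence constant on groups, and gives each token expected count one. This defines the fitted field.

Let $\Sigma_F$ be the Hessian at the minimizer, which is the covariance of the token counts. Define
$$H(F)=\Sigma_F+\frac{\mathbf 1\mathbf 1^\top}m,\qquad \hat Z(F)=\frac{m!}{m^m}\,\det H(F)^{-1/2}\,\min_{z>0}\frac{F(z)}{\prod_cz_c}.$$
The ratio $\hat Z/Z$ is unchanged when $F$ or any variable is rescaled. It equals 1 when $F$ is a multiple of $|z|^m$. Put
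$$\hat G(\tau)=G(\tau)\,\hat Z(F)/Z(F),$$
and put $\hat G(\tau)=G(\tau)$ when $m=0$ or $\tau$ is infeasible.

Write $\tau a$ for the extension of $\tau$ by $y[j]=a$. The exact weights satisfy $G(\tau)=\sum_aG(\tau a)$. Our main lemma says that $\hat G$ nearly satisfies the same recursion.

**Lemma 1 (One step).** *In a $\Theta$-regular model, let $\tau$ be feasible with $m\ge1$ and fitted field $\lambda$. Let $j$ be any free site. Then:*

- (a) $\hat G(\tau a)=\hat G(\tau)\,p^{\tau,\lambda}(y[j]=a)\,e^{O(1/m)}$.
- (b) $\sum_a\hat G(\tau a)=\hat G(\tau)\,e^{O(1/m^2)}$.
- (c) *If $m\ge2$ and $\tau a$ is feasible, its fitted field is within $O(1/m)$ of $\lambda$ in $\ell_1$.*

We prove Lemma 1 in Section 5. Applying (b) to each free site of $r$ in turn, and using $\sum_m m^{-2}<\infty$, gives
$$\hat G(\tau)=G(\tau)\,e^{O(1)}. \tag{2}$$

### 4.2 Consequences of the recursion

*Proof of Theorem 2.* Suppose a step extends $\tau$ to $\tau a$ with probability $q(a)$, and put
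$$R=\frac{\hat G(\tau a)}{q(a)\,\hat G(\tau)}.$$
These ratios telescope, so $X=\hat G(\emptyset)\prod R$. Condition on the past. While $m\ge1$, Lemma 1 gives $\log R=O(1/m)$ and $\mathbb ER=e^{O(1/m^2)}$. Once $m=0$, we have $|\log R|\le1/L$ and $\mathbb ER=1$.

By the Kantorovich inequality, $|\log R|\le t$ implies
$$\mathbb ER^2\le\cosh^2(t)(\mathbb ER)^2\le e^{t^2}(\mathbb ER)^2.$$
Multiplying the conditional bounds gives $\mathbb EX^2\le\hat G(\emptyset)^2e^{O(1)}$. Now apply (2). ∎

Most of the error in (2) comes from the last few steps. To avoid them, we arrange to stop at a large instance on which $\hat G$ is exact. We first do so for models without edges, where we obtain the permanent formula of McCullagh (2014).

**Lemma 2.** *Let $A$ be an $m\times m$ matrix with entries in $[1,\Theta]$, and let $F_A(z)=\prod_j\sum_cA_{jc}z_c$. Then $\hat Z(F_A)=Z(F_A)\,e^{O(1/m)}$.*

*Proof.* Any matrix with entries in $[1/2,\Theta]$ defines a $2\Theta$-regular model without edges, whose labels are the columns. By Lemma 1(b), for each row $j$,
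$$\hat Z(F_A)=e^{O(1/m^2)}\sum_cA_{jc}\,\hat Z(F_{A^{(j,c)}}),$$
where $A^{(j,c)}$ omits row $j$ and column $c$. The minors do not depend on row $j$. Hence $\hat Z$ is additive in each row, up to a factor $e^{O(1/m^2)}$.

Split each row as $A_j=\frac12\mathbf 1+(A_j-\frac12\mathbf 1)$. Let $A_S$ use the first part for the rows in $S$ and the second part for the others. Splitting the rows one at a time gives
$$Z(F_A)=\sum_SZ(F_{A_S}),\qquad \hat Z(F_A)=e^{O(1/m)}\sum_S\hat Z(F_{A_S}).$$

Apply Lemma 1(b) to the rows of $A_S$ outside $S$. What remains is a multiple of $|z|^{\#S}$, on which $\hat Z=Z$. Therefore
$$\hat Z(F_{A_S})=Z(F_{A_S})\,e^{O(1/(1+\#S))}.$$

Now draw $S$ with probability $Z(F_{A_S})/Z(F_A)$. Equivalently, draw a permutation $\sigma$ with weight $\prod_jA_{j\sigma(j)}$, and include each $j$ independently with probability $1/(2A_{j\sigma(j)})\ge1/(2\Theta)$. A Chernoff bound gives $\#S\ge m/(4\Theta)$, except with probability $e^{-m/(16\Theta)}$.

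The exceptional sets contribute at most $e^{O(1)-m/(16\Theta)}$ to $\hat Z/Z$. This is at most $1/m$ once $m$ exceeds a fixed power of $\Theta$, which proves the lemma for such $m$. For smaller $m$, the claim is (2). ∎

*Proof of Theorem 3.* We first show that every feasible $\tau$ with $m\ge1$ satisfies
$$\hat G(\tau)=G(\tau)\,e^{O(\min\{1,\Delta/m\})}. \tag{3}$$
Choose an independent set $I$ of at least $m/(\Delta+1)$ free sites of $r$. Apply Lemma 1(b) first to the free neighbors of $I$ outside $r$, and then to the free sites of $r\setminus I$. The total error in the exponent is
$$O\Big(\frac{\Delta\,\#I}{m^2}+\frac1{\#I}\Big)=O(\Delta/m).$$
All neighbors of $I$ are now pinned. By (R1), each resulting polynomial is a multiple of some $F_A$ with entries in $[1,\Theta]$. Lemma 2 and (2) give (3).

It remains to rewrite (3) for $\tau=\emptyset$. Under the fitted field, the probability that every token is used once is
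$$\frac{Z(F)}{\min_zF(z)/\prod_cz_c}=\tilde p(N)\prod_g\frac{N[g]!}{N[g]^{N[g]}}.$$

Given the labels, each site's token is uniform within its group. So $H(F)$ acts as the identity on vectors that sum to zero within each group. On vectors constant on groups, use the orthonormal basis $\mathbf 1_g/\sqrt{N[g]}$. This gives
$$\det H(F)=\det(\Sigma+NN^\top/w)\Big/\prod_gN[g].$$

Finally, $\log(\tilde p/p)$ is affine in the counts on the support of $\tilde p$. Its value at $N$ thus equals its mean under $\tilde p$, so $p(N)=\tilde p(N)e^{-\mathrm{KL}(\tilde p\|p)}$. Combining these identities with (3) proves the theorem. ∎

*Proof of Corollary 1.* The first claim follows from Lemma 1(a) and (3).

For the second, we may assume $k\le w/2$. Run exact refit-and-sample steps on the $k$ sites. By Lemma 1(a) and (3), the resulting law is within a factor $e^{O((k+\Delta)/w)}$ of the posterior marginal. By Lemma 1(c), each field used is within $O(k/w)$ of the initial one in $\ell_1$. Single-site marginals are $O(1)$-Lipschitz in the field, by (4) below. Using the initial field throughout, which samples from $\tilde p$, therefore changes the law by $O(k^2/w)$ in total variation. ∎

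## 5. The geometry of one step

We now prove Lemma 1. When $m=1$, we have $\hat G=G$, and (a) and (b) are exact. So assume $m\ge2$.

**Derivative bounds.** For a free site $j$, let $\nu_j=\lambda/|\lambda|$ if $j\in r$, and let $\nu_j$ be uniform on $[K]$ otherwise. Then
$$p^{\tau,\lambda}(y[j]=a)=\nu_j(a)\,\rho_{ja}(\lambda),\qquad \frac1{\rho_{ja}}=\sum_b\nu_j(b)\frac{F^{\tau b}}{F^{\tau a}}. \tag{4}$$
The function $\rho_{ja}$ is homogeneous of degree zero and lies in $[1/\Theta,\Theta]$. By (R2), the derivatives of $\rho_{ja}$ and $\log\rho_{ja}$ of order $k\le3$ are $O(|\lambda|^{-k})$. No factor of $K$ appears, because the derivatives of $\nu_j$ are bounded in $\ell_1$.

A derivative in $z_c$ is an average of derivatives in $\lambda$, so the same bounds hold in $z$. Moreover,
$$\partial_c\log F(z)=\frac1{|z|}\sum_{\text{free }j\in r}\ \sum_a\pi_c(a)\rho_{ja}. \tag{5}$$
Normalize the minimizer $z^*$ of $F(z)/\prod_c z_c$ by $|z^*|=m$. Since $z_c^*\partial_c\log F(z^*)=1$, equation (5) gives $z_c^*\in[1/\Theta,\Theta]$.

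**Curvature.** Suppose all $z_c$ are within a factor $O(1)$ of each other. We claim that
$$\frac{1}{O(1)}\,I\ \preceq\ \operatorname{Cov}_z[\text{token counts}]+\frac{\mathbf 1\mathbf 1^\top}m\ \preceq\ O(1)\,I. \tag{6}$$
The upper bound follows by differentiating (5).

For the lower bound, take $t\perp\mathbf 1$, and let $c_j$ be the token at site $j$. Decompose the variance of $\sum_jt_{c_j}$ by conditioning on the labels, given which the tokens are independent. Bound the variance of the conditional mean by (R3), and the mean conditional variance by $\rho_{ja}\ge1/\Theta$. The sum is at least
$$\frac m\Theta\operatorname{Var}_{c\sim z/|z|}[t_c]\ \ge\ \frac{\|t\|_2^2}{O(1)}.$$

**Centering.** Substitute $z_c=z_c^*x_c$, and continue to write $F(x)$ for the polynomial. Its minimizer is now $x=\mathbf 1$. Define
$$\omega(x)=\log F(x)-m\log|x|,\qquad B=\nabla^2\omega(\mathbf 1),\qquad T=\nabla^3\omega(\mathbf 1).$$
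By (5), the derivatives of $\omega$ of order $k\in\{1,2,3,4\}$ are $O(m^{1-k})$ on $\{x\ge0:|x|\ge m/2\}$.

We have $\nabla\omega(\mathbf 1)=0$ and $H:=H(F)=I+B$. Since $\omega$ is homogeneous of degree zero, Euler's identity gives
$$B\mathbf 1=0,\qquad \sum_nT_{kln}=-2B_{kl}. \tag{7}$$
By (6) and the identity $H^{-1}=I-B+BH^{-1}B$, all entries of $H^{-1}B=I-H^{-1}$ are $O(1/m)$. In particular, $H^{-1}$ has norm $O(1)$ on $\ell_1$, and its absolute entries sum to $O(m)$.

**The children.** We expand $F$ according to the choice made at site $j$.

If $j\in r$, a child is a pair $i=(c,a)$ with $\pi_c(a)>0$. Put $F_i=z_c^*\pi_c(a)F^{\tau a}$, viewed as a function of $x$, so that $F=\sum_ix_cF_i$. Let $s$ be the $c$-th standard basis vector, and let $F_i^-$ be $F_i$ with $x_c=0$. Define
$$p_i=\frac{F_i(\mathbf 1)}{F(\mathbf 1)},\qquad u(x)=\log\frac{|x|\,F_i(x)}{m\,p_iF(x)}.$$

If $j\notin r$, a child is a label $i=a$. Put $F_i^-=F_i=F^{\tau a}$ and $s=0$. Define $p_i$ as above, and put $u=\log(F_i/(p_iF))$. In this case there is no index $c$, and restrictions involving $c$ are to be ignored.

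In both cases, $u(\mathbf 1)=0$. By (4), the derivatives of $u$ of order $k\in\{1,2,3\}$ are $O(m^{-k})$ when $|x|\ge m/2$. Write $v=\nabla u(\mathbf 1)$ and $U=\nabla^2u(\mathbf 1)$, and let $\mathbb E$ average over $i$ with probabilities $p_i$.

The expansion of $F$ says that $\mathbb E[x_ce^{u(x)}]=|x|/m$ in the first case, and $\mathbb E[e^{u(x)}]=1$ in the second. Differentiating once and twice gives
$$\mathbb E[s+v]\in\operatorname{span}(\mathbf 1),\qquad \mathbb E\big[U+vv^\top+sv^\top+vs^\top\big]=0. \tag{8}$$

Among the children with label $a$, the ratios $\hat Z(F_i^-)/\hat Z(F)$ sum to $\hat G(\tau a)/\hat G(\tau)$, and the $p_i$ sum to $p^{\tau,\lambda}(y[j]=a)$. Define
$$\chi=\log\frac{\hat Z(F_i^-)}{p_i\,\hat Z(F)}.$$
By Jensen's inequality and Hoeffding's lemma, parts (a) and (b) follow from
$$\chi=O(1/m),\qquad \mathbb E\chi=O(1/m^2). \tag{9}$$

**A variational formula.** Let $P$ be homogeneous of degree $n$ in $n$ variables, with positive coefficients. Put
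$$\Psi(x)=\log P(x)-\sum_k\log x_k+|x|-n\log|x|.$$
Its only critical point is the minimizer of $P(x)/\prod_kx_k$ with $|x|=n$, and this point minimizes $\Psi$. There, the Hessian in logarithmic coordinates is
$$\operatorname{diag}(x)\,\nabla^2\Psi(x)\operatorname{diag}(x)=\Sigma_P+xx^\top/n.$$
This matrix has determinant $\det H(P)$, because the adjugate of $\Sigma_P$ is a multiple of $\mathbf 1\mathbf 1^\top$ and $|x|=n$. Also, $\hat Z(P)=n!\,e^{-n+\min\Psi}\det H(P)^{-1/2}$.

Applying this to $F$ and $F_i^-$ gives the exact identity
$$\chi=\alpha-\tfrac12\log(\det H'/\det H), \tag{10}$$
where
$$\alpha=\min_{x:\,x_c=0}\Big\{\omega(x)-\omega(\mathbf 1)+u(x)+\sum_{k\ne c}(x_k-1-\log x_k)\Big\}, \tag{11}$$
and, at the minimizing $x$,
$$H'=I+\big[x_kx_l\,\partial_k\partial_l(\omega+u)(x)\big]_{k,l\ne c}.$$

By (R1), $\omega(x)-\omega(\mathbf 1)=O(m)$ and $u(x)=O(1)$ for all nonzero $x\ge0$. By (6), applied to the parent and the child, both log-determinants are $O(m)$. Thus $\chi=O(m)$. This proves (9) whenever $m$ is at most a fixed power of $\Theta$, and (c) is trivial in that range. We now assume that $m$ exceeds a sufficiently large fixed power of $\Theta$.

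**How the minimizer moves.** At $\mathbf 1-s$, the gradient of the objective in (11) has entries $O(1/m)$. On the Euclidean ball of radius $m^{-1/4}$ around that point, its Hessian is within $O(m^{-1/4})$ of $H_{-c}$ in operator norm. Here $H_{-c}$ is $H$ without row and column $c$.

By (6), the objective is strongly convex on this ball. It therefore has a critical point $x$ within distance $O(m^{-1/2})$ of the center, and this point is the minimizer.

Write $x=\mathbf 1+d$ and $\xi=d+s$, so that $\xi_c=0$. By Cauchy–Schwarz, $\|d\|_1=O(1)$, which proves (c). For $k\ne c$, the critical point equation is
$$1-1/x_k+\partial_k(\omega+u)(x)=0.$$
Its last term is $O(1/m)$, so $\xi_k=O(1/m)$. Expanding the equation then gives
$$\xi_k+(Bd)_k+v_k=O(m^{-2}).$$
For $k=c$, the same expression is $O(1/m)$. Thus, up to errors of $\ell_1$ norm $O(1/m)$,
$$\xi=H^{-1}(Bs-v),\qquad d=-H^{-1}(s+v). \tag{12}$$

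**How the minimum changes.** Taylor expansion of (11) gives
$$\begin{aligned}
\alpha&=\tfrac12d^\top Bd+v^\top d+\tfrac12\|\xi\|_2^2+O(m^{-2})\\
&=\tfrac12\xi^\top H\xi-\xi^\top(Bs-v)+\tfrac12s^\top Bs-v^\top s+O(m^{-2}).
\end{aligned}$$
Substitute (12), and use $B-BH^{-1}B=H^{-1}B$ and $I-BH^{-1}=H^{-1}$:
$$\alpha=\tfrac12s^\top H^{-1}Bs-s^\top H^{-1}v-\tfrac12v^\top H^{-1}v+O(m^{-2}). \tag{13}$$

**How the determinant changes.** Up to entrywise errors $O(m^{-3})$, we have $H'=(H+E)_{-c}$, where
$$E_{kl}=(\xi_k+\xi_l)B_{kl}+\sum_nT_{kln}d_n+U_{kl}=O(m^{-2}).$$
By Cramer's rule, $\det H_{-c}/\det H=1-s^\top H^{-1}Bs$.

When a row and column are removed, the inverse of $H_{-c}$, padded with zeros, is
$$H^{-1}-\frac{H^{-1}ss^\top H^{-1}}{s^\top H^{-1}s}.$$
The absolute entries of the subtracted matrix sum to $O(1)$, so its inner product with $E$ is $O(m^{-2})$. The entrywise errors contribute $O(m)\cdot O(m^{-3})$ to the log-determinant. Its second-order remainder is $O(\|E\|_F^2)=O(m^{-2})$. Hence
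$$\log(\det H'/\det H)=-s^\top H^{-1}Bs+\operatorname{tr}(H^{-1}E)+O(m^{-2}). \tag{14}$$

**The cancellation.** Define the linear map
$$\mathcal L(d)_{kl}=(d_k+d_l)B_{kl}+\sum_nT_{kln}d_n.$$
By (7), $\mathcal L(\mathbf 1)=0$. Our bounds on $H^{-1}$ give $\operatorname{tr}(H^{-1}\mathcal L(d))=O(\|d\|_1/m)$ for every vector $d$. Since $\xi=d+s$,
$$\operatorname{tr}(H^{-1}E)=2s^\top H^{-1}Bs+\operatorname{tr}\big(H^{-1}(\mathcal L(d)+U)\big).$$
Combining this with (10), (13) and (14) yields
$$\chi=-\tfrac12\operatorname{tr}\Big(H^{-1}\big[\mathcal L(d)+U+vv^\top+sv^\top+vs^\top\big]\Big)+O(m^{-2}).$$

Each term contributes $O(1/m)$. By (8), the last four terms in the bracket have total mean zero. By (8), (12) and $H\mathbf 1=\mathbf 1$, the vector $\mathbb Ed$ is a multiple of $\mathbf 1$ plus a vector of $\ell_1$ norm $O(1/m)$. The first term therefore contributes $O(m^{-2})$ on average. This proves (9), and with it Lemma 1. ∎

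## 6. Related work and discussion

Raghunathan et al. (2016) identified two obstacles to learning from counts: the cost of inference and the non-convexity of the marginal likelihood. We remove the first for the classes above. The second remains. However, under the usual regularity conditions, one Newton step from a $\sqrt n$-consistent estimate, such as theirs, is asymptotically efficient (van der Vaart, 1998, Section 5.7). Theorem 1 lets us compute that step.

Without edges, the problem is a permanent, for which Jerrum et al. (2004) give an FPRAS. Our sampler then reduces to the matrix-scaling importance sampler of Beichl and Sullivan (1999); Alimohammadi et al. (2023) analyze a related sampler on dense graphs. The minimum in $\hat Z$ is the capacity of Gurvits (2008). Its determinant correction appears in saddlepoint approximations (Daniels, 1954; Barvinok and Hartigan, 2010) and, for permanents, in McCullagh (2014). Our contribution is the recursion of Lemma 1, which allows interactions between sites.

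With edges and many labels, the closest result we know is that of Barvinok and Soberón (2016). They approximate pairwise partition functions with prescribed counts in quasi-polynomial time, when $\delta$ is at most a small constant times $1/\Delta$. Their algorithm is deterministic. Ours is randomized, runs in polynomial time, and reaches the threshold $1/(\Delta-1)$.

With two labels, Carlson et al. (2022) determine the computational threshold for the ferromagnetic Ising model at fixed magnetization. Theorem 1 extends their subcritical result to general pairwise potentials and any number of labels. Local limit theorems underlie the algorithms of Jain et al. (2022) for a single count, and of Kuchukova et al. (2026) for colorings with prescribed class sizes. Those works allow hard constraints, which (R1) excludes.

Coupling independence was introduced by Chen and Zhang (2023). Our verification of (R2) adapts the recursive coupling of Goldberg et al. (2005) and the recursion over spheres of Chen et al. (2025).

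Three questions remain: whether Lemma 1 extends to zero potentials, whether overlapping regions can be handled, and whether Theorem 1 can be derandomized.

## A. Details for the two model classes

### A.1 Regularity

In class (P), we have $1-\delta\ge\epsilon$ and $\Delta\delta\le2$. Changing one label changes $W$ by a factor of at most
$$\Gamma=\gamma\Big(\frac{1+\delta}{1-\delta}\Big)^\Delta\le\frac{27\gamma}{\epsilon^2}.$$
Thus (R1) holds in both classes. By continuity, it suffices to verify (R2) and (R3) at strictly positive fields.

**Lemma 3.** *Let $S$ be a set of free sites, and let $\mu$ be the law of $\sigma=y[S]$ under $p^{\tau,\lambda}$. Let $h(\sigma)>0$ satisfy $\max h/\min h\le1+\zeta$, and put $\mu^h\propto h\mu$. Let $\partial$ be a partial derivative in $\lambda$ of order $k\le3$. Suppose that, for all $\sigma,\sigma'$, the derivatives of $\log(F^{\tau\sigma}/F^{\tau\sigma'})$ of orders $1,\dots,k-1$ are bounded by $A$. Then*
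$$\Big|\partial\log\mathbb E_{p^{\tau,\lambda}}[h]-(\mathbb E_{\mu^h}-\mathbb E_\mu)\big[\partial\log F^{\tau\sigma}\big]\Big|\le\zeta\operatorname{poly}(\zeta,\#S,\Gamma,A).$$

*Proof.* Fix a labeling $\sigma_0$ of $S$, and let
$$f_\sigma(\lambda)=\text{const}\cdot\frac{F^{\tau\sigma}(\lambda)}{F^{\tau\sigma_0}(\lambda)}\prod_{j\in S\cap r}\lambda[\sigma[j]].$$
Choose the constant so that $f=\mu$ at the given field. Scale $h$ so that $\mathbb E_\mu h=1$ there, which gives $|h-1|\le\zeta$.

Differentiating the product at distinct sites $j_1,\dots,j_n$ multiplies it by $\prod_l\mathbb I[\sigma[j_l]=a_l]/\lambda[a_l]$. This multiplier has $\mu$-mean at most $\Gamma^n$. By the product rule, the derivatives of $f$ of order less than $k$ have $\ell_1$ norm at most $\operatorname{poly}(\#S,\Gamma,A)$. The same bound holds for the vector with entries
$$\partial f_\sigma-\mu(\sigma)\,\partial\log(F^{\tau\sigma}/F^{\tau\sigma_0}).$$

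Now expand $\partial\log\sum_\sigma h(\sigma)f_\sigma-\partial\log\sum_\sigma f_\sigma$ by the chain rule. Both sums equal 1 at the given field. The terms containing order-$k$ derivatives of $\log F^{\tau\sigma}$ give the stated difference of means. Inserting $h$ changes each other term by at most $\zeta\operatorname{poly}(\zeta,\#S,\Gamma,A)$. ∎

*Proof of Proposition 1.* For (R2), we use induction on the order $k$, and then on the number of free sites.

**(R2) for class (C).** We seek a bound $D_k$ on the derivatives of order $k$. Let $\tau,\tau'$ differ at $j$. The assumed coupling gives a radius $R\in\{1,\dots,\lceil2\kappa\rceil\}$ such that the expected number of disagreements at distance exactly $R$ from $j$ is at most $1/2$.

Let $S$ be the set of free sites within distance $R$ of $j$. Then $F^{\tau'}/F^\tau=\mathbb E_{p^{\tau,\lambda}}[h]$, where $h\in[1/\Gamma,\Gamma]$ is the ratio of the potentials containing $j$. The law $\mu^h$ is that of $y[S]$ under $p^{\tau',\lambda}$. If $S$ is empty, the ratio is constant.

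Otherwise, changing $\sigma$ at distance less than $R$ multiplies $F^{\tau\sigma}$ by a constant. By induction, changing it at one site at distance $R$ changes $\partial\log F^{\tau\sigma}$ by at most $D_k$. The difference of means in Lemma 3 is therefore at most $D_k/2$. The error term depends only on $\Gamma,\Delta,\kappa$ and $D_1,\dots,D_{k-1}$. Taking $D_k$ to be twice that error closes the induction.

**(R2) for class (P).** Allow a pinned site to show a different label to each of its edges. Changing a pinned label is then a sequence of at most $\Delta$ one-edge changes. We show that the order-$k$ derivatives for a one-edge change are at most $\delta D_k$, with $D_k$ polynomial in $\gamma/\epsilon$. Since $\Delta\delta\le2$, this suffices.

If the other endpoint $l$ of the edge is pinned, the ratio is constant. Otherwise it equals $\mathbb E[h(y[l])]$, where
$$\frac{\max h}{\min h}\le M:=\Big(\frac{1+\delta}{1-\delta}\Big)^2\le1+\frac{4\delta}{\epsilon^2}.$$
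If $h$ is normalized to have mean one and range within $[b,Mb]$, convexity gives
$$\|\mu^h-\mu\|_{\rm TV}\le\frac{(Mb-1)(1-b)}{(M-1)b}\le\frac{\sqrt M-1}{\sqrt M+1}=\delta. \tag{15}$$

Apply Lemma 3 with $S=\{l\}$. Up to a constant factor, changing the label of $l$ consists of at most $\Delta-1$ one-edge changes. So we may take $A=\max_{k'<k}D_{k'}$. The difference of means is at most
$$\delta\cdot(\Delta-1)\delta D_k\le(1-\epsilon)\delta D_k.$$
The error term is $\delta\operatorname{poly}(\gamma/\epsilon)$. Choosing $\epsilon D_k$ to exceed this polynomial closes the induction.

**(R3) for both classes.** Center $t$ under $\lambda$, and let $\sigma^2=\operatorname{Var}_\lambda[t]$. For a free site $j\in r$, let $\varphi_j(y)\in[1/\Gamma,\Gamma]$ be the density, relative to $\lambda$, of $y[j]$ given all other labels. Put $Y_j=t(y[j])/\varphi_j(y)$. This has conditional mean zero given the other labels, so
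$$\operatorname{Cov}\Big[\sum_jt(y[j]),\ \sum_jY_j\Big]=m\sigma^2,\qquad \mathbb EY_j^2\le\Gamma\sigma^2.$$

For $l\ne j$, let $Y_l'$ be $Y_l$ evaluated with $y[j]$ reset to label 1. Then $\mathbb E[Y_jY_l]=\mathbb E[Y_j(Y_l-Y_l')]$, which vanishes unless $j$ and $l$ are adjacent. For adjacent sites, it is at most $\operatorname{poly}(\Gamma)\sigma^2$ in (C), and at most $\delta\operatorname{poly}(\gamma/\epsilon)\sigma^2$ in (P).

Thus $\operatorname{Var}[\sum_jY_j]\le\Theta m\sigma^2$ for a $\Theta$ of the required form. Cauchy–Schwarz gives (R3). ∎

### A.2 Implementing a run

**Fitting the field.** Minimize
$$\log F(e^t)-\sum_ct_c+\frac1{2m}\Big(\sum_ct_c\Big)^2$$
over the box $|t_c|\le2\log\Theta$, with $F$ as in Section 4.1. The box contains the minimizer, because $z_c^*\in[1/\Theta,\Theta]$. By (6), the Hessian and its inverse have norm $O(1)$ on the box.

Start projected gradient descent at zero. With gradient errors of Euclidean norm at most $\zeta$, it comes within $O(\zeta)$ of the minimizer after $O(\log(2m/\zeta))$ steps. The iterates are constant on groups, and each gradient is computed from the single-site marginals of $p^{\tau,\lambda}$. By (4), taking $\zeta=1/(L\operatorname{poly}(\Theta))$ gives the accuracy required in Section 2.

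**Chains.** One forward–backward pass computes all these marginals exactly in time $O(LK^2)$. It also computes $\sum_yW(y)$. A run therefore takes time $O(L^2K^2\log2L)$.

**General graphs.** We sample from $p^{\tau,\lambda}$ by Glauber dynamics, and need a mixing bound that does not depend on $K$.

In class (P) with $\Delta\ge1+2/\epsilon$, we have $\Delta\delta\le1-\epsilon/2$. By (15), each site's influence on a neighbor is at most $\delta$. Path coupling (Bubley and Dyer, 1997) then contracts the expected Hamming distance by a factor $1-\epsilon/(2L)$ per step.

The other models in (P) have degree bounded in terms of $\epsilon$, and belong to (C). To see this, consider a one-edge change and couple the label of the free endpoint optimally. On agreement, couple the rest identically. On disagreement, recurse through the other edges of that endpoint. Since $\delta(1+(\Delta-1)\delta/\epsilon)\le\delta/\epsilon$, induction bounds the expected number of disagreements by $\delta/\epsilon$. Hence $\kappa\le1+2/\epsilon$.

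For class (C), we follow Anari et al. (2020) and Chen, Liu and Vigoda (2021). Suppose $k$ sites are free. Consider the Markov chain on pairs $(j,a)$ that samples $y$ given $y[j]=a$, and moves to $(l,y[l])$ for a uniformly random free site $l$. Each row of its transition matrix is within total variation $\kappa/k$ of stationarity, so its nontrivial eigenvalues are at most $2\kappa/k$. The operator $\frac1k\sum_j\mathbb E[\,\cdot\mid y[j]]$ has the same nonzero spectrum. Hence, for every $f$,
$$\frac1k\sum_j\operatorname{Var}\big[\mathbb E[f\mid y[j]]\big]\le\frac{2\kappa}k\operatorname{Var}f.$$

Start with $n$ free sites, and reveal uniformly random sites until $\ell=\lfloor\beta n\rfloor$ remain, where $\beta=1/(2e\Delta\Gamma)$. If $\ell\ge4\kappa$, the expected remaining variance is at least
$$\prod_{k=\ell+1}^n\Big(1-\frac{2\kappa}k\Big)\operatorname{Var}f\ \ge\ (\beta/2)^{4\kappa}\operatorname{Var}f.$$

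The remaining law is a product over connected components. On a component of size $k$, its density relative to $\prod_j\nu_j$ varies by a factor of at most $\Gamma^k$. It therefore satisfies the Efron–Stein inequality with constant $\Gamma^k$.

A given site lies in a component of size $k$ with probability at most $(e\Delta\beta)^k$, and $\sum_{k\ge1}(e\Delta\beta\Gamma)^k=1$. The expected remaining variance is thus at most $\sum_j\mathbb E\operatorname{Var}_jf$, where $\operatorname{Var}_j$ conditions on all sites but $j$. So the spectral gap is at least $(\beta/2)^{4\kappa}/n$. If instead $\ell<4\kappa$, then $n$ is bounded, and the comparison with $\prod_j\nu_j$ bounds the gap directly.

Start the dynamics from $\prod_j\nu_j$, whose density relative to the target is at most $\Gamma^L$. It reaches total variation $\eta'$ within $C_0L(L+\log(1/\eta'))$ steps.

Every nonzero marginal that we need is at least $1/O(LK)$, so polynomially many samples estimate it to the required relative accuracy. With the uniform field, the same procedure estimates
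$$\sum_yW(y)=\frac{W(y')}{\prod_jp\big(y'[j]\mid y'[1],\dots,y'[j-1]\big)}$$
for any fixed labeling $y'$.

Finally, compare the algorithm with an ideal version that uses the exact probabilities whenever the estimated ones are inaccurate. Equation (1) and Theorem 2 hold for the ideal version. With enough samples, the two versions agree except with probability $\eta/100$. ∎
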